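\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}

\title{Uniqueness and Non-uniqueness of Optimal Anti-Abeta Treatment\\ in a Reaction-Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anti-amyloid therapy for Alzheimer's disease can be modeled by a Fisher--KPP equation with growth rate $\rho$ and a time-dependent dose, whose side effects are penalized with a weight $\alpha$. Lee, Kao, Li, Dan, Wu and Hao proved that the optimal dose is unique in a prescribed bounded set when $\alpha$ exceeds a threshold that grows exponentially with the treatment horizon.

We prove that an optimal dose exists for every $\alpha>0$. It is the only solution of the optimality system whenever $2\alpha\rho^2$ lies outside an explicit interval that does not depend on the horizon. If the initial load lies between $41\%$ and $100\%$ of the carrying capacity, uniqueness holds for all weights, horizons and diffusivities.

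Uniqueness can fail inside the interval. For every nonconstant initial profile we find parameters with two global minimizers, even with constant diffusivity. These examples show that both ends of the interval are asymptotically sharp. In all our uniqueness regimes, the damped adjoint iteration converges from any initial guess under an explicit condition on the damping.
\end{abstract}

\section{Introduction}

Alzheimer's disease is associated with the build-up of amyloid-beta (A$\beta$) plaques in the brain. Antibodies such as lecanemab remove plaque but also cause adverse effects \cite{vanDyck}, so a dosing schedule must weigh one against the other. Optimal control has been applied to this trade-off in temporal models \cite{Hao}. Lee et al.\ \cite{Lee} introduced a spatial version and calibrated it on imaging data. Their state equation had been studied for chemotherapy by Yousefnezhad, Kao and Mohammadi \cite{YKM}.

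Computed schedules are obtained from the optimality system, so it matters whether that system has one solution. Theorems 3.4 and 3.5 of \cite{Lee} give convexity and uniqueness in a prescribed bounded set of controls when the weight $\alpha$ is large. Their threshold contains the factor $Te^{(2\rho+\|u\|_\infty)T}$, where $T$ is the horizon and $u$ the state. For the one-dimensional experiment of \cite{Lee}, which uses $\alpha=100$, the threshold exceeds $10^{18}$.

Uniqueness results for related problems usually need a short horizon or a small adjoint state; see \cite{ADH} and the survey in \cite{ED}. El Mezegueldy and Dardour \cite{ED} recently obtained a horizon-independent threshold for exponentially stable bilinear systems with an additional $L^1$ cost. Their result does not cover the present equation, which is nonlinear in the state and has an unstable zero state. In the other direction, Pighin \cite{Pighin} constructed two global minimizers for semilinear elliptic tracking problems. Lamonaca, Mazari-Fouquer and Nadin \cite{LMN} found multiple solutions of a stationary mean field control system with logistic growth.

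In this study we locate the weights for which uniqueness can fail. Put $V_0=\|u_0\|_1/\|u_0\|_\infty$, where $u_0$ is the initial state on the domain $\Omega$. For $0\le u_0\le1$, Theorem \ref{thm:main} gives uniqueness on every horizon if
\[
2\alpha\rho^2\le\tfrac34V_0\qquad\text{or}\qquad 2\alpha\rho^2>\int_\Omega\Big(1+\log\frac1{u_0}\Big).
\]
It also gives a finite upper threshold for data that vanish somewhere, and it needs no condition on $\alpha$ if $0.41\le u_0\le1$. Theorem \ref{thm:non} shows that two optimal controls occur, for suitable horizons, diffusion scales and amplitudes of $u_0$, throughout the range
\[
\|u_0\|_1^2/\|u_0\|_2^2<2\alpha\rho^2\le|\Omega|.
\]

The main tool is a lower bound for the second variation in which no Gr\"onwall constant appears (Lemma \ref{lem:second}). It uses a change of control variable in the spirit of the Goh transform \cite{ABK}, and convex functions of the kind used in relative entropy methods \cite{MMP}. The degree argument that passes from local to global uniqueness is classical. The final connectedness step in Theorem \ref{thm:non} is of the same type as in \cite{Pighin}.

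Section \ref{sec:problem} states the problem. Section \ref{sec:unique} proves existence and uniqueness, and Section \ref{sec:non} proves non-uniqueness. Section \ref{sec:num} treats the numerical method. The lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$ be a smooth bounded connected domain, and let $\rho,T,\alpha>0$. Assume that $D\in L^\infty(\Omega)$ has a positive lower bound, and that $0\le u_0\in L^\infty(\Omega)\cap H^1(\Omega)$ with $u_0\not\equiv0$. Write $L=\nabla\cdot(D\nabla)$ with no-flux boundary conditions. The A$\beta$ concentration under the dose $C(t)$ solves
\begin{equation}\label{eq:model}
u_t=Lu+\rho u(1-u)-C(t)u,\qquad u(0)=u_0.
\end{equation}
The problem of \cite{Lee} is to minimize
\[
\J(C)=F(C)+\alpha\int_0^TC^2\,dt,\qquad F(C)=\int_0^T\!\!\int_\Omega u\,d\mathbf x\,dt,
\]
over $\mathcal A=\{C\in L^\infty(0,T):C\ge0\}$.

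\subsection{Preliminaries and Notation}

A bar denotes the mean over $\Omega$, and $\iint$ the integral over $\Omega\times(0,T)$. We write $\Gamma(f)=D|\nabla f|^2$ and $S_t=e^{tL}$. The semigroup preserves positivity and constants, and $S_1$ is bounded from $L^2$ to $L^\infty$ \cite[Chapters 2--3]{Davies}. With Poincar\'e's inequality, this gives constants $K_1,\lambda_1>0$ such that
\begin{equation}\label{eq:mix}
\|S_tf-\bar f\|_\infty\le K_1e^{-\lambda_1t}\|f\|_2\qquad(t\ge1).
\end{equation}
Our conditions involve the quantities
\begin{gather*}
N=\|u_0\|_\infty,\qquad m=\operatorname{ess\,inf}u_0,\qquad V_0=\|u_0\|_1/N,\qquad W_0=\|u_0-\bar u_0\|_2^2,\\
\mathcal E=\inf_{t\ge0}\int_\Omega\Big(\rho t+\log\frac{\max\{1,N\}}{S_tu_0}\Big)d\mathbf x.
\end{gather*}
None of them depends on $T$, and $\mathcal E<\infty$ by \eqref{eq:mix}.

Rescaling time replaces $(T,D,C,\alpha,\rho,\J)$ by $(\rho T,D/\rho,C/\rho,\alpha\rho^2,1,\rho\J)$. \emph{Theorems are stated for general $\rho$. In all lemmas, proofs and auxiliary formulas we take $\rho=1$.}

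Solutions are bounded weak solutions, lying in $L^2(0,T;H^1)$ with time derivative in $L^2(0,T;(H^1)^*)$. We use the comparison principle and the chain rule in this class. Differential identities are understood after testing against functions of the same class.

It is useful to allow every $C\in L^2(0,T)$, of either sign. Put
\[
q(t)=\exp\Big(t-\int_0^tC\Big),\qquad Q(t)=\int_0^tq.
\]
Then $u=qv$, and we define $p=\tilde p/q$, where
\begin{equation}\label{eq:v}
v_t=Lv-qv^2,\quad v(0)=u_0;\qquad -\tilde p_t=L\tilde p-2qv\tilde p+q,\quad\tilde p(T)=0.
\end{equation}
Here $0\le v\le N$ and $\tilde p\ge0$, and $-p$ is the adjoint state of \cite{Lee}. The implicit function theorem, applied to the Duhamel formulas, shows that $v$ and $\tilde p$ depend smoothly in the supremum norm on $(u_0,q)\in L^\infty\times C[0,T]$. In particular $\J$ is smooth on $L^2(0,T)$.

The derivative $\psi$ of $u$ in the direction $\eta$ solves $\psi_t-L\psi-(1-C-2u)\psi=-\eta u$ with $\psi(0)=0$. The second derivative solves the same equation with right-hand side $-2\eta\psi-2\psi^2$. Testing with $p$ gives, as in \cite{Lee},
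\begin{equation}\label{eq:grad}
\nabla\J(C)=2\alpha C-g,\qquad g(t)=\int_\Omega up,\qquad F''(C)[\eta,\eta]=-2\iint p(\eta\psi+\psi^2).
\end{equation}
We set $\Phi(C)=g/(2\alpha)$ and call $C$ \emph{critical} if $C=\Phi(C)$. Weak convergence of $C$ in $L^2$ implies uniform convergence of $q$. Hence it implies convergence of $F(C)$ and uniform convergence of $\Phi(C)$.

\section{Existence and Uniqueness of the Optimal Solution}\label{sec:unique}

We measure the state against a spatially constant solution. Fix $K\ge N$ and put
\[
\tau=\log(1+KQ),\qquad\sigma=\tau'=\frac{Kq}{1+KQ},\qquad\ell=\tau(T).
\]
Then $\sigma'=\sigma(1-C-\sigma)$ and $\sigma(0)=K$. The functions $y=u/\sigma\in[0,1]$ and $P=\sigma p\ge0$ satisfy
\begin{equation}\label{eq:y}
y_t=Ly+\sigma y(1-y),\quad y(0)=u_0/K;\qquad -P_t=LP+\sigma(1-2y)P+\sigma,\quad P(T)=0.
\end{equation}
Define
\[
M(t)=\int_\Omega y,\qquad G(t)=M(t)+\int_\Omega Py(1-y),\qquad\F(\sigma)=\int_0^T\sigma M\,dt.
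\]
Through \eqref{eq:y}, $\F$ is a smooth functional of the positive function $\sigma\in C[0,T]$, and $F(C)=\F(\sigma)$.

\begin{lemma}[First Variation]\label{lem:first}
We have $\F'(\sigma)\kappa=\int_0^TG\kappa\,dt$ and $G'=2\int_\Omega P\,\Gamma(y)\ge0$. Moreover,
\begin{equation}\label{eq:g}
0\le M\le G\le G(T)=M(T)\le|\Omega|,\qquad g(t)=\int_t^T\sigma(s)e^{\tau(t)-\tau(s)}G(s)\,ds\in[0,|\Omega|].
\end{equation}
\end{lemma}

The bound on $g$ removes the need to prescribe a bound on the controls.

\begin{theorem}[Existence and Necessary Condition]\label{thm:exist}
For every $\alpha>0$, $\J$ attains its minimum on $L^2(0,T)$, and the global minimizers on $L^2(0,T)$ and on $\mathcal A$ coincide. Every local minimizer on $\mathcal A$ is critical. Every critical control satisfies $0\le C\le|\Omega|/(2\alpha\rho)$.
\end{theorem}

\begin{proof}
Since $F$ is nonnegative and weakly continuous, a minimizer on $L^2$ exists. It is critical, and by \eqref{eq:g} critical controls satisfy the stated bound and so belong to $\mathcal A$. At a local minimizer on $\mathcal A$, the variational inequality gives $C=\max\{0,\Phi(C)\}=\Phi(C)$.
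\end{proof}

By Lemma \ref{lem:first}, there is a nonnegative measure $\mu$ on $[0,T]$ with
\[
\mu([0,t])=G(t)-M(0).
\]
Let $\pi_t$ be the probability measure $e^{-\tau(t)}\big(\delta_0+Kq(s)\mathbf 1_{(0,t)}(s)\,ds\big)$.

\begin{lemma}[Second Variation]\label{lem:second}
Let $\kappa\in C[0,T]$, and let $H$ be any primitive of $\kappa$. Then
\begin{equation}\label{eq:key}
\F''(\sigma)[\kappa,\kappa]\ge-\int_{[0,T]}H^2\,d\mu.
\end{equation}
Consequently, for $\eta\in L^2(0,T)$, $z(t)=-\int_0^t\eta$ and every $c\in\mathbb R$,
\begin{equation}\label{eq:var}
F''(C)[\eta,\eta]\ge M(T)\Var_{\pi_T}(z)-\int_{[0,T]}\Big(\int(z-c)^2d\pi_t\Big)d\mu(t).
\end{equation}
\end{lemma}

\begin{theorem}[Convexity of the Objective Functional]\label{thm:convex}
For all $C,\eta\in L^2(0,T)$,
\[
\J''(C)[\eta,\eta]\ge\Big(2\alpha-\frac{T(|\Omega|-V_0)}{4\rho}\Big)\|\eta\|_2^2.
\]
If $N(e^{\rho T}-1)\le1$ and $C\ge0$, then $\J''(C)[\eta,\eta]\ge2\alpha\|\eta\|_2^2$.
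\end{theorem}

\begin{proof}
Take $K=N$, so that $M(0)=V_0$ and $\mu$ has mass at most $|\Omega|-V_0$. If $c$ is the midpoint of the range of $z$, then $(z-c)^2\le\frac14\|\eta\|_1^2\le\frac T4\|\eta\|_2^2$. The first claim follows from \eqref{eq:var}.

For the second claim, take $c=\int z\,d\pi_T$ and use $\pi_t\le e^{\ell-\tau(t)}\pi_T$. Integration by parts and \eqref{eq:g} give $\int e^{-\tau}d\mu=M(T)e^{-\ell}-V_0+g(0)$. Hence
\[
F''(C)[\eta,\eta]\ge e^\ell\,(V_0-g(0))\Var_{\pi_T}(z).
\]
Since $M'\le\sigma M$, we have $M(T)\le V_0e^\ell$. For $C\ge0$, \eqref{eq:g} then yields
\[
g(0)\le M(T)(1-e^{-\ell})\le V_0(e^\ell-1)=V_0NQ(T)\le V_0N(e^T-1)\le V_0.\qedhere
\]
\end{proof}

To obtain conditions that do not involve $T$, we examine the second variation only at critical controls. In the next lemma $\tau\in[0,\ell]$ is the independent variable, dots denote $d/d\tau$, and $G$, $g$, $\mu$ are transported to $[0,\ell]$. For weights $\omega$ and $j$, put
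\[
\B[\omega,j](\vartheta)=\int_0^\ell\big(\omega\dot\vartheta^2+(2\omega+j)\vartheta^2\big)d\tau+\omega(\ell)\vartheta(\ell)^2.
\]

\begin{lemma}[Second Variation at a Critical Control]\label{lem:crit}
Let $C$ be critical and $k=G/(2\alpha)-1$. Then
\begin{equation}\label{eq:EL}
\ddot\sigma=\sigma+k,\qquad\sigma(0)=K,\qquad\sigma(\ell)+\dot\sigma(\ell)=1.
\end{equation}
For every $\eta\ne0$ there is $\vartheta\in H^1(0,\ell)$, with $\vartheta(0)=0$ and $\vartheta\not\equiv0$, such that for every $r\in[0,\ell]$
\begin{equation}\label{eq:crit}
\J''(C)[\eta,\eta]\ge2\alpha\B[\sigma,k](\vartheta)-\int_{[0,\ell]}\Big(\int_r^s\vartheta\,d\tau\Big)^2d\mu(s).
\end{equation}
\end{lemma}

\begin{lemma}[Two Elementary Inequalities]\label{lem:hardy}
For $X\ge0$ and $\vartheta\in H^1(0,X)$,
\begin{equation}\label{eq:hardy}
\Big(\int_0^X\vartheta\Big)^2\le(1-e^{-X})\Big\{\int_0^X\big((\cosh r-1)\dot\vartheta^2+(2\cosh r-1)\vartheta^2\big)dr+(\cosh X-1)\vartheta(X)^2\Big\}.
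\end{equation}
For $0<x<\lambda<1$,
\begin{equation}\label{eq:elem}
(\lambda-x)^2\le\frac19\cdot\frac{(1-x)^2}{2x}\cdot\frac\lambda{1-\lambda}.
\end{equation}
\end{lemma}

\begin{lemma}[Decay of Spatial Heterogeneity]\label{lem:decay}
Suppose $m>0$. Put $Y=m^{-1}+Q$ and $\mathcal D=\int_\Omega\Gamma(v)$. Then, for almost every $t$,
\[
G'\le2(K^{-1}+Q)Y\mathcal D,\qquad 2tY(t)^4\mathcal D(t)\le2\int_0^tY^4\mathcal D\,ds\le m^{-4}W_0.
\]
\end{lemma}

We can now prove the main result.

\begin{theorem}[Existence and Uniqueness of the Optimal Control]\label{thm:main}
Assume one of the following conditions:
\begin{enumerate}
\item[(a)] $2\alpha\rho^2\le V_0\big/\big(1+\min\{1,\sqrt N/3\}\big)$;
\item[(b)] $2\alpha\rho^2>|\Omega|+\min\{\mathcal E,\,W_0/(2m^2)\}$, where the last entry is $+\infty$ if $m=0$;
\item[(c)] $8\alpha\rho>T(|\Omega|-V_0)$;
\item[(d)] $N(e^{\rho T}-1)\le1$;
\item[(e)] $N\le1$ and $W_0\le2m^3\|u_0\|_1$.
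\end{enumerate}
Then $\J$ has exactly one critical control $C^*$. It is the unique global minimizer and the only local minimizer on $\mathcal A$. Condition (e) holds whenever $0.41\le u_0\le1$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} It suffices to show that $\J''(C)[\eta,\eta]>0$ for every critical $C$ and every $\eta\ne0$.

Indeed, $\Phi$ is smooth and compact on $L^2$ and has bounded range. So $I-\Phi$ has Leray--Schauder degree $1$ on a large ball containing all its zeros. Recall that a zero at which $I-\Phi'$ is injective is isolated and has index $(-1)^n$, where $n$ is the number of eigenvalues of $\Phi'$ in $(1,\infty)$, counted with algebraic multiplicity \cite[Chapter 2]{Deimling}. Since $\J''=2\alpha(I-\Phi')$, positivity makes every zero isolated with index $1$. The zeros form a compact set, so there is exactly one. Theorem \ref{thm:exist} gives the statements about minimizers.

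Under (c) or (d), positivity follows from Theorem \ref{thm:convex}. From now on $C$ is critical and $\eta\neq0$.

\medskip
\emph{Step 2: condition (b).} Let $K=\max\{1,N\}$ and $\gamma=|\Omega|/(2\alpha)<1$. Since $C\le\gamma$, we have $\sigma\ge1-\gamma$ and $q\ge(1-\gamma)Q$. Use \eqref{eq:var} with $c=0$, together with $z(0)=0$ and $z(s)^2\le s\|\eta\|_2^2$. This gives
\[
F''(C)[\eta,\eta]\ge-Z\|\eta\|_2^2,\qquad Z=\int_0^T\frac{t\,Q}{K^{-1}+Q}\,G'\,dt.
\]

We bound $Z$ in two ways. First, by \eqref{eq:g},
\[
Z\le\int_0^T(G(T)-G)\,dt\le\int_0^T(|\Omega|-M)\,dt.
\]
Let $t_0<T$ be such that $\log S_{t_0}u_0$ is integrable. We have $y(t_0)\ge S_{t_0}u_0/K$ and
\[
\frac d{dt}\int_\Omega\log(y+\epsilon)\ge\sigma\int_\Omega\frac{y(1-y)}{y+\epsilon}.
\]
Integrating from $t_0$ and letting $\epsilon\downarrow0$ shows first that $y>0$ a.e.\ after $t_0$, and then that
\[
(1-\gamma)\int_{t_0}^T(|\Omega|-M)\,dt\le\int_\Omega\log\frac K{S_{t_0}u_0}.
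\]
The interval $(0,\min\{t_0,T\})$ contributes at most $t_0|\Omega|$, which also settles the case $t_0\ge T$. Therefore $(1-\gamma)Z\le\mathcal E$.

Second, if $m>0$, Lemma \ref{lem:decay} gives
\[
Z\le\int_0^T2tQY\mathcal D\,dt\le\frac{W_0}{m^4}\int_0^T\frac Q{Y^3}\,dt\le\frac{W_0}{(1-\gamma)m^4}\int_0^T\frac{Y'}{Y^3}\,dt\le\frac{W_0}{2(1-\gamma)m^2}.
\]
Since $2\alpha(1-\gamma)=2\alpha-|\Omega|$, condition (b) implies $Z<2\alpha$, as required.

\medskip
\emph{Step 3: condition (a).} Let $K=N$, $\nu=\mu/(2\alpha)$ and
\[
\delta=\frac{V_0}{2\alpha}-1\ge\min\{1,\sqrt N/3\}.
\]
With $k_s=\mathbf 1_{[s,\ell]}$ we have $k=\delta k_0+\int k_s\,d\nu(s)>0$.

Let $\sigma$ attain its minimum $\sigma_*>0$ at $\tau_*$. Then $\dot\sigma(\tau_*)(\tau-\tau_*)\ge0$ on $[0,\ell]$. Variation of constants in \eqref{eq:EL} therefore gives
\begin{equation}\label{eq:sig}
\sigma\ge\sigma_*+\delta\omega_0+\int\omega_s\,d\nu(s),\qquad\omega_s(\tau)=\int_{\tau_*}^\tau\sinh(\tau-r)k_s(r)\,dr\ge0.
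\end{equation}
Write $\B_s=\B[\omega_s,k_s](\vartheta)$. Then $0\le\B_s\le\B_0$, and
\begin{equation}\label{eq:split}
\B[\sigma,k](\vartheta)\ge\sigma_*\int_0^\ell\vartheta^2+\delta\B_0+\int\B_s\,d\nu(s).
\end{equation}

If $s\ge\tau_*$, then $\omega_s=\cosh(\tau-s)-1$ on $[s,\ell]$. So \eqref{eq:hardy} gives $(\int_s^\ell\vartheta)^2\le\B_s$.

If $s<\tau_*$, then $\omega_s=\cosh(\tau-\tau_*)-1$ on $[s,\ell]$, and $\omega_s\ge\omega_s(s)$ on $[0,s]$. Apply \eqref{eq:hardy} on $[\tau_*,\ell]$ and, after reflection, on $[s,\tau_*]$. Because $\vartheta(0)=0$, the boundary term at $s$ satisfies
\[
\omega_s(s)\vartheta(s)^2\le\int_0^s\omega_s(\dot\vartheta^2+\vartheta^2)\,d\tau.
\]
Thus the two expressions in braces add up to at most $\B_s$. Put $x_s=e^{s-\tau_*}$ and $\lambda=1-e^{\tau_*-\ell}$. The Cauchy--Schwarz inequality yields
\[
\Big(\int_s^\ell\vartheta\Big)^2\le(1-x_s+\lambda)\B_s\le\B_s+(\lambda-x_s)_+\B_0.
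\]
Combining both cases with \eqref{eq:split}, and with \eqref{eq:crit} for $r=\ell$, we obtain
\[
\frac{\J''(C)[\eta,\eta]}{2\alpha}\ge\sigma_*\int_0^\ell\vartheta^2+(\delta-E)\B_0,\qquad E=\int_{[0,\tau_*)}(\lambda-x_s)_+\,d\nu(s).
\]

It remains to show that $E\le\delta$. If $\tau_*=\ell$, then $E=0$. Otherwise $U=\sigma+\dot\sigma$ satisfies $U(\tau_*)>0$, $\dot U=U+k$ and $U(\ell)=1$. As $k$ is nondecreasing, $1\ge(e^{\ell-\tau_*}-1)k(\tau_*)$. This gives the first of the inequalities
\[
\frac\lambda{1-\lambda}\,\nu([0,\tau_*))\le1,\qquad\int_{[0,\tau_*)}\frac{(1-x_s)^2}{2x_s}\,d\nu(s)\le N.
\]
The second follows from \eqref{eq:sig} at $\tau=0$, since $\omega_s(0)\ge\cosh(\tau_*-s)-1=(1-x_s)^2/(2x_s)$. The first inequality gives $E\le1$. The two together, with \eqref{eq:elem} and Cauchy--Schwarz, give $E\le\sqrt N/3$. Hence $E\le\delta$.

\medskip
\emph{Step 4: condition (e).} This condition forces $0<m\le1$. Let $K=1$, so that $M(0)=\|u_0\|_1$ and $e^\tau=1+Q\le Y$. Since $Q/Y^2\le m/4$, Lemma \ref{lem:decay} gives
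\[
\Xi:=\int(e^\tau-1)\,d\mu\le\int_0^T2QY^2\mathcal D\,dt\le\frac{W_0}{4m^3}\le\frac{M(0)}2.
\]
Now use $\tau$ as the variable. From $\dot\sigma=1-C-\sigma$, $\sigma(0)=1$ and $2\alpha C=g$, we obtain
\[
2\alpha(1-\sigma(\tau))=\int_0^\tau e^{r-\tau}g(r)\,dr.
\]
For $r\le\tau$, formula \eqref{eq:g} gives $g(r)\le G(\tau)+\int_{(\tau,\ell]}e^{r-s}d\mu(s)$. Therefore
\[
2\alpha(\sigma+k)=G-2\alpha(1-\sigma)\ge e^{-\tau}G(\tau)-\sinh\tau\int_{(\tau,\ell]}e^{-s}d\mu(s)\ge e^{-\tau}(M(0)-\Xi).
\]
The last step uses $e^{\tau-s}\sinh\tau\le e^s-1$ for $\tau\le s$. We also have $(\int_0^s\vartheta)^2\le(e^s-1)\int_0^\ell e^{-\tau}\vartheta^2$. So \eqref{eq:crit} with $r=0$ yields
\[
\J''(C)[\eta,\eta]\ge2\alpha\int_0^\ell\sigma\vartheta^2+(M(0)-2\Xi)\int_0^\ell e^{-\tau}\vartheta^2>0.
\]

Finally, if $m\le u_0\le1$, then
\[
\frac{W_0}{\|u_0\|_1}\le\frac{(1-\bar u_0)(\bar u_0-m)}{\bar u_0}\le(1-\sqrt m)^2.
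\]
For $0.41\le m\le1$ the right-hand side is less than $0.13$, while $2m^3>0.13$.
\end{proof}

\section{Non-uniqueness of the Optimal Solution}\label{sec:non}

Some restriction on the parameters is necessary. The following construction sets two schedules against each other. One keeps the load small until the end of the treatment. The other lets the load saturate early, before diffusion has spread it.

\begin{theorem}[Two Optimal Controls]\label{thm:non}
Let $\rho>0$. Let $D_0$ satisfy the assumptions on $D$, for example $D_0\equiv1$, and let $f$ be nonconstant and satisfy the assumptions on $u_0$. There is $\varepsilon_0>0$ with the following property. Whenever
\[
\|f\|_1^2/\|f\|_2^2<2\alpha\rho^2<|\Omega|+\varepsilon_0,
\]
there are $T,\Lambda,a>0$ such that, for $D=\Lambda D_0/T$ and $u_0=e^{-a}f$, the functional $\J$ has at least two global minimizers on $\mathcal A$. If $2\alpha\rho^2\le|\Omega|$, then $a$ can be taken arbitrarily large.
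\end{theorem}

\begin{proof}
Normalize $\bar f=1$, and assume first that $2\alpha\le|\Omega|$. In this proof we put
\[
B(t)=-a+t-\int_0^tC,\qquad q=e^B,\qquad Q=\int_0^tq,\qquad v=u/q.
\]
Then $v_t=Lv-qv^2$ and $v(0)=f$. Up to an additive constant, $\J$ equals
\[
I(B)=\iint qv-2\alpha B(T)+\alpha\int_0^TB'^2.
\]
By Theorem \ref{thm:exist}, we may minimize over all $B\in H^1(0,T)$ with $B(0)=-a$.

Comparison, and Jensen's inequality in the form $\bar v'\le-q\bar v^2$, give
\begin{gather}
v(t)\ge\frac{S_tf}{1+\|f\|_\infty Q(t)},\qquad\bar v(t)\le1,\label{eq:sub}\\
|\Omega|\log\big(1+R\inf v(t_1)\big)\le\int_{t_1}^T\!\!\int_\Omega qv\le|\Omega|\log\big(1+R\,\bar v(t_1)\big),\qquad R=\int_{t_1}^Tq.\label{eq:two}
\end{gather}
Set
\[
c_1=\inf_{X>0}\{|\Omega|\log(1+X)-2\alpha\log X\}\ge0,\qquad c_*=c_1+\alpha(2+2\log2).
\]

\emph{Step 1: choice of constants.} The function
\[
\chi(r)=\int_\Omega\log(1+rf)+2\alpha\log\overline{f/(1+rf)}
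\]
satisfies $\chi(0)=0$ and $\chi'(0)=|\Omega|-2\alpha\overline{f^2}<0$. Fix $r>0$ with $\chi(r)=-3\delta<0$.

The solution without diffusion is $\hat v=f/(1+Qf)$. It satisfies $|\nabla\hat v|\le|\nabla f|$, so
\[
\frac12\frac d{dt}\|v-\hat v\|_2^2\le-\int_\Omega D\nabla v\cdot\nabla(v-\hat v)\le\frac\Lambda{4T}\int_\Omega D_0|\nabla f|^2.
\]
Hence we can fix a small $s>0$, independent of $\Lambda$, $T$ and $B$, such that
\begin{equation}\label{eq:gain}
t_1=\frac{sT}\Lambda,\quad Q(t_1)=r\quad\Longrightarrow\quad\int_0^{t_1}\!\!\int_\Omega qv+2\alpha\log\bar v(t_1)\le-2\delta.
\end{equation}

For $\Lambda\ge4s$, define $A$ and $\varepsilon$ by
\[
\alpha A\,(4\Lambda/s+2)=\delta,\qquad\varepsilon=\alpha A/8<\delta/2.
\]
Let $L_0=\nabla\cdot(D_0\nabla)$, so that $S_{T/2}=e^{\Lambda L_0/2}$. The number $\varepsilon$ is of order $1/\Lambda$, while \eqref{eq:mix} for $L_0$ gives exponential convergence in $\Lambda$. We can therefore fix $\Lambda$ so large that
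\begin{equation}\label{eq:mixed}
2\alpha\log\inf S_{T/2}f\ge-\varepsilon.
\end{equation}
Fix also $X>0$ with $|\Omega|\log(1+X)-2\alpha\log X\le c_1+\varepsilon$.

Put $a_0=\sqrt{AT}$ and $h=2\log T$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $a\ge a_0$ and in $B$.

\medskip
\emph{Step 2: upper bounds.} Suppose $B$ is given on $[0,t_1]$, with $t_1\le T/4$, $B(t_1)=-a$ and $Q(t_1)\le r$. By \eqref{eq:sub}, $R_1=X/\bar v(t_1)$ lies in a fixed compact subset of $(0,\infty)$. Extend $B$ by
\[
B(t)=\log(2R_1)-2\log(T-t+2)\qquad\text{on }[3T/4,T],
\]
and by linear interpolation on $[t_1,3T/4]$.

On the last piece, $\int q\le R_1$, $\int B'^2\le2$ and $B(T)=\log(R_1/2)$. Also $B(3T/4)=-2\log T+O(1)$. So on the linear piece, $\int q=O(1/T)$ and $\int B'^2\le a^2/(3T/4-t_1)$. By \eqref{eq:two},
\[
I(B)\le\int_0^{t_1}\Big(\int_\Omega qv+\alpha B'^2\Big)dt+2\alpha\log\bar v(t_1)+c_*+\varepsilon+\frac{\alpha a^2}{3T/4-t_1}+o(1).
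\]
Taking $t_1=0$ gives
\begin{equation}\label{eq:U1}
\min I\le c_*+\varepsilon+\tfrac43\,\alpha a^2/T+o(1)\qquad(a\ge a_0).
\end{equation}

For $a=a_0$, take instead $t_1=sT/\Lambda$. On $[0,t_1]$, let $B$ be the symmetric tent function that rises from $-a$ and returns to $-a$. With peak value $-a$ we get $Q(t_1)=t_1e^{-a}\to0$. With peak value $0$ we get $Q(t_1)=t_1(1-e^{-a})/a\to\infty$. Some intermediate peak therefore gives $Q(t_1)=r$, and then $\int_0^{t_1}B'^2\le4a^2/t_1=4A\Lambda/s$. By \eqref{eq:gain} and the definition of $A$,
\begin{equation}\label{eq:U2}
\min I\le c_*+\varepsilon-\delta+o(1)\qquad(a=a_0).
\end{equation}

\emph{Step 3: a lower bound.} Let $\mathfrak m(B)=\max_{[0,T/2]}B$. We claim that
\begin{equation}\label{eq:L}
\mathfrak m(B)\le-h\quad\Longrightarrow\quad I(B)\ge c_*-\varepsilon+\alpha\int_0^{T/2}B'^2-o(1).
\end{equation}
If $B(T)\le-h/2$, this holds because $-2\alpha B(T)\ge\alpha h\to\infty$.

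Suppose $B(T)>-h/2$, and put $R=\int_{T/2}^Tq$. Since $Q(T/2)\le1/T$, relations \eqref{eq:sub}, \eqref{eq:two} and \eqref{eq:mixed} give
\[
\iint qv\ge c_1+2\alpha\log R-\varepsilon-o(1).
\]
By Cauchy--Schwarz,
\[
R\int_{T/2}^TB'^2\ge\Big(\int_{T/2}^TB'e^{B/2}\Big)^2\ge4(1-e^{-h/4})^2e^{B(T)}.
\]
With $x=e^{B(T)}/R$, it follows that
\[
2\log R-2B(T)+\int_{T/2}^TB'^2\ge4(1-e^{-h/4})^2x-2\log x\ge2+2\log2-o(1).
\]
This proves \eqref{eq:L}.

\medskip
\emph{Step 4: the minimizers must jump.} Fix a large $T$ and put $a_1=T+h>a_0$. We have three facts.
\begin{enumerate}
\item[(i)] For $a\in[a_0,a_1]$, no minimizer has $\mathfrak m(B)=-h$. Otherwise $\int_0^{T/2}B'^2\ge2(a-h)^2/T\ge\frac{11}6a^2/T$. Then \eqref{eq:L} and \eqref{eq:U1} would give $I(B)-\min I\ge\frac12\alpha A-2\varepsilon-o(1)>0$.
\item[(ii)] For $a=a_0$, every minimizer has $\mathfrak m(B)>-h$. This follows from \eqref{eq:L}, \eqref{eq:U2} and $2\varepsilon<\delta$.
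\item[(iii)] For $a=a_1$, every minimizer has $\mathfrak m(B)<-h$, because $C\ge0$ implies $B'\le1$.
\end{enumerate}

Consider the triples $(\alpha,a,C)$ in which $C$ is a minimizer and $(\alpha,a)$ ranges over a compact set with $\alpha>0$. They form a compact subset of $\mathbb R^2\times L^2$. Indeed, the controls are bounded, the identity $C=\Phi(C)$ turns weak convergence into strong convergence, and minimality passes to the limit.

So the values $a\in[a_0,a_1]$ that admit a minimizer with $\mathfrak m\ge-h$ form a closed set. So do those that admit one with $\mathfrak m\le-h$. These two sets are nonempty and cover the interval, so they have a common point. By (i), the two minimizers at that point are different. Moreover $a\ge\sqrt{AT}$, and $T$ can be arbitrarily large.

Finally, the construction applies to $2\alpha=|\Omega|$, since $f$ is nonconstant. Keep the resulting $T$, $\Lambda$, $a_0$ and $a_1$ fixed. By the same compactness, (i)--(iii) persist for nearby $\alpha$. This gives $\varepsilon_0$.
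\end{proof}

\noindent{\bf Remark (sharpness).} Theorem \ref{thm:non} shows that, among conditions valid for all $T$ and $D$, both ends of our interval are asymptotically optimal.
\begin{itemize}
\item Fix $V\in(0,|\Omega|)$. If $2\alpha\rho^2<V$, condition (a) gives uniqueness for all data with $V_0=V$ and sufficiently small $N$. Suppose instead that $V<2\alpha\rho^2\le|\Omega|$. Choose a smooth $f$ with $0\le f\le1$, $\max f=1$ and $\int_\Omega f=V$, close to an indicator function. Then $\|f\|_1^2/\|f\|_2^2<2\alpha\rho^2$, so uniqueness fails for data with $V_0=V$ and arbitrarily small $N$.
\item The quantity $W_0/(2m^2)$ in (b) does not depend on $D$ or on the amplitude of $u_0$. It tends to $0$ as $N/m\to1$. Yet for every nonconstant profile, uniqueness can fail at $2\alpha\rho^2=|\Omega|$ and slightly above. So the term $|\Omega|$ cannot be lowered, and the correction cannot be omitted.
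\item For constant data, (c) always holds. Hence a profile gives uniqueness for all weights, horizons, diffusivities and amplitudes if and only if it is constant.
\end{itemize}

\section{Numerical Methods}\label{sec:num}

The Linear Combination Adjoint Method of \cite{Lee} is the iteration
\[
C_{i+1}=\beta C_i+(1-\beta)\Phi(C_i),\qquad\beta\in[0,1).
\]
As noted there, it is a gradient method for $\J$. We consider it without discretization.

\begin{theorem}[Global Convergence]
Assume one of (a)--(e), and let $(1-\beta)\big(1+|\Omega|T/(2\alpha\rho)\big)<2$. Then $C_i\to C^*$ in $L^\infty(0,T)$ for every $C_0\in L^\infty(0,T)$.
\end{theorem}

\begin{proof}
Comparison gives $|\psi|\le u\int_0^t|\eta|$. By \eqref{eq:grad} and \eqref{eq:g},
\[
F''(C)[\eta,\eta]\le2\int_0^Tg(t)|\eta(t)|\int_0^t|\eta|\,ds\,dt\le|\Omega|T\|\eta\|_2^2.
\]
The iteration is $C_{i+1}=C_i-\gamma\nabla\J(C_i)$ with $\gamma=(1-\beta)/(2\alpha)$. Taylor's formula gives
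\[
\J(C_{i+1})\le\J(C_i)-\gamma\Big(1-\frac\gamma2(2\alpha+|\Omega|T)\Big)\|\nabla\J(C_i)\|_2^2.
\]
The bracket is positive and $\J\ge0$, so $C_i-\Phi(C_i)\to0$ in $L^2$. The sequence $(C_i)$ is bounded, and each weak limit point is critical. Hence $C_i\rightharpoonup C^*$, and $\Phi(C_i)\to C^*$ uniformly. Thus $\|C_{i+1}-C^*\|_\infty\le\beta\|C_i-C^*\|_\infty+o(1)$, which proves the claim.
\end{proof}

The one-dimensional experiment of \cite{Lee} has $\Omega=(0,1)$, $u_0=(1+\cos2\pi x)/2$, $\rho=0.012$, $T=42$ and $\alpha=100$. Here $2\alpha\rho^2=0.0288<3/8$, so (a) gives uniqueness for this weight on every horizon. Also $N(e^{\rho T}-1)<0.66$, so (d) gives uniqueness on this horizon for every weight. The convergence theorem applies with $\beta=0.9$.

\section{Conclusion}

An optimal anti-amyloid schedule exists for every side-effect weight. It is unique for small weights as well as for large ones, with explicit thresholds that do not depend on the treatment horizon. It is unique for all weights when the initial load is moderately close to the carrying capacity. In the intermediate range, spatial heterogeneity can produce two optimal schedules.

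We do not determine the exact set of uniqueness for given data inside that range. It also remains open whether the factor $1+\min\{1,\sqrt N/3\}$ in (a) can be removed, and whether the right-hand side of (b) can be replaced by a universal multiple of $|\Omega|$.

\begin{thebibliography}{99}
\bibitem{ADH} A. Ahmad Ali, K. Deckelnick and M. Hinze, Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity, arXiv:1902.09639.
\bibitem{ABK} M. S. Aronna, J. F. Bonnans and A. Kr\"oner, Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations, \emph{Math. Program.} 168 (2018).
\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{Deimling} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.
\bibitem{ED} R. El Mezegueldy and Z. Dardour, Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness, arXiv:2611.23098.
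\bibitem{Hao} W. Hao, S. Lenhart and J. R. Petrella, Optimal anti-amyloid-beta therapy for Alzheimer's disease via a personalized mathematical model, \emph{PLoS Comput. Biol.} 18 (2022).
\bibitem{LMN} G. Lamonaca, I. Mazari-Fouquer and G. Nadin, Uniqueness and non-uniqueness for the mean field control of fisheries, arXiv:2606.30106.
\bibitem{Lee} S. Lee, C.-Y. Kao, Z. Li, T. Dan, G. Wu and W. Hao, Optimal control for anti-Abeta treatment in Alzheimer's disease using a reaction-diffusion model, arXiv:2504.07913.
\bibitem{MMP} P. Michel, S. Mischler and B. Perthame, General relative entropy inequality: an illustration on growth models, \emph{J. Math. Pures Appl.} 84 (2005).
\bibitem{Pighin} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.
\bibitem{vanDyck} C. H. van Dyck et al., Lecanemab in early Alzheimer's disease, \emph{N. Engl. J. Med.} 388 (2023).
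\bibitem{YKM} M. Yousefnezhad, C.-Y. Kao and S. A. Mohammadi, Optimal chemotherapy for brain tumor growth in a reaction-diffusion model, \emph{SIAM J. Appl. Math.} 81 (2021).
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}

Write $b=y(1-y)$, $n(t)=\int_\Omega Pb$ and $\mathcal L=\partial_t-L-\sigma(1-2y)$. The equation for $P$ gives the duality identity
\begin{equation}\label{eq:dual}
\frac d{dt}\int_\Omega P\Theta=\int_\Omega P\,\mathcal L\Theta-\sigma\int_\Omega\Theta.
\end{equation}
The first and second derivatives $\xi,\xi_2$ of $y$ with respect to $\sigma$, in the direction $\kappa$, vanish at $t=0$ and solve
\[
\mathcal L\xi=\kappa b,\qquad\mathcal L\xi_2=2\kappa(1-2y)\xi-2\sigma\xi^2.
\]

\subsection{Proof of Lemma \ref{lem:first}}

By \eqref{eq:dual}, $\iint\sigma\xi=\int_0^T\kappa n$. Hence $\F'(\sigma)\kappa=\int_0^T\kappa(M+n)=\int_0^TG\kappa$.

The chain rule gives $\mathcal Lb=2\Gamma(y)$, so $n'=2\int_\Omega P\Gamma(y)-\sigma\int_\Omega b$. Since $M'=\sigma\int_\Omega b$, the formula for $G'$ follows. The bounds on $G$ follow from $n\ge0$ and $n(T)=0$.

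Finally, $g=\int_\Omega Py$ and $\mathcal Ly=\sigma y^2=\sigma(y-b)$. Thus $g'=\sigma(g-G)$ and $g(T)=0$, which integrates to \eqref{eq:g}. \qed

\subsection{Proof of Lemma \ref{lem:second}}

By \eqref{eq:dual},
\begin{equation}\label{eq:F2}
\F''(\sigma)[\kappa,\kappa]=\iint\Big(2\kappa\xi+2P\big(2\kappa(1-y)\xi-\sigma\xi^2\big)-2\kappa P\xi\Big).
\end{equation}
Assume first that $\epsilon\le y(0)\le1-\epsilon$, so that $y$ stays away from $0$ and $1$. The chain rule gives
\begin{align*}
\mathcal L\frac{\xi^2}y&=2\kappa(1-y)\xi-\sigma\xi^2-2y\,\Gamma\Big(\frac\xi y\Big),\\
\mathcal L\frac{\xi^2}{1-y}&=2\kappa y\xi+\sigma\xi^2-2(1-y)\,\Gamma\Big(\frac\xi{1-y}\Big).
\end{align*}
Put $\Theta=\xi^2/b$. Adding the two identities shows that $\mathcal L\Theta\le2\kappa\xi$. We test this inequality with $1$, and we test the first identity with $P\ge0$. Since $\Theta(0)=0$, $\Theta(T)\ge0$ and $\xi^2/y=(1-y)\Theta$, we get
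\[
\iint2\kappa\xi\ge-\iint\sigma(1-2y)\Theta,\qquad\iint P\big(2\kappa(1-y)\xi-\sigma\xi^2\big)\ge\iint\sigma(1-y)\Theta.
\]
Substituting into \eqref{eq:F2} yields
\[
\F''(\sigma)[\kappa,\kappa]\ge\iint\sigma\frac{\xi^2}b-2\int_0^TH'\int_\Omega P\xi.
\]
The function $\int_\Omega P\xi$ vanishes at $t=0$ and $t=T$, and its derivative is $H'n-\sigma\int_\Omega\xi$. Integrate by parts and use $\xi^2/b-2H\xi\ge-H^2b$ to obtain
\[
\F''(\sigma)[\kappa,\kappa]\ge-\int_0^TH^2\sigma\int_\Omega b+\int_0^T(H^2)'n.
\]
Both sides are continuous in $y(0)\in L^\infty$. Approximating $y(0)$ by $\epsilon+(1-2\epsilon)y(0)$ therefore extends the inequality to all our data. Its right-hand side equals $-H(0)^2n(0)-\int_0^TH^2G'=-\int H^2d\mu$. This proves \eqref{eq:key}.

Replacing $C$ by $C+\epsilon\eta$ replaces $q$ by $qe^{\epsilon z}$. Since $z(0)=0$, it replaces $\tau(t)$ by $\tau(t)+\log\int e^{\epsilon z}d\pi_t$. The first two $\epsilon$-derivatives of $\tau$ are thus $h(t)=\int z\,d\pi_t$ and $V(t)=\Var_{\pi_t}(z)$, and those of $\sigma$ are $h'$ and $V'$. As $V(0)=0$, the chain rule gives
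\[
F''(C)[\eta,\eta]=\F''(\sigma)[h',h']+\int_0^TGV'=\F''(\sigma)[h',h']+M(T)V(T)-\int V\,d\mu.
\]
Apply \eqref{eq:key} with $H=h-c$, and use $V+(h-c)^2=\int(z-c)^2d\pi_t$. This gives \eqref{eq:var}. \qed

\subsection{Proof of Lemma \ref{lem:crit}}

We have $\dot\sigma=1-C-\sigma$. At a critical control, \eqref{eq:g} gives $\dot C=C-G/(2\alpha)$ and $C(\ell)=0$. Together these imply \eqref{eq:EL}.

Use $\phi=\log\sigma\in H^1(0,T)$, with $\phi(0)=\log K$, as the control variable. Then $C=1-e^\phi-\phi'$, and
\[
\J=\F(e^\phi)+\alpha\int_0^T\big((1-e^\phi)^2+\phi'^2\big)dt+2\alpha\big[e^\phi-\phi\big]_0^T.
\]
Given $\eta\ne0$, let $\vartheta\not\equiv0$ solve $-\vartheta'-\sigma\vartheta=\eta$ with $\vartheta(0)=0$. Because $\nabla\J(C)=0$, the number $\J''(C)[\eta,\eta]$ is the second derivative of the displayed expression in the direction $\vartheta$. It equals
\[
\F''(\sigma)[\sigma\vartheta,\sigma\vartheta]+\int_0^TG\sigma\vartheta^2dt+2\alpha\int_0^T\big((2\sigma^2-\sigma)\vartheta^2+\vartheta'^2\big)dt+2\alpha\sigma(T)\vartheta(T)^2.
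\]
Since $d\tau=\sigma\,dt$, the last three terms add up to $2\alpha\B[\sigma,k](\vartheta)$. The function $\int_r^\tau\vartheta\,d\tau$ is a primitive of $\sigma\vartheta$ with respect to $t$. So \eqref{eq:key} gives \eqref{eq:crit}. \qed

\subsection{Proof of Lemma \ref{lem:hardy}}

Let $\langle\cdot,\cdot\rangle$ be the nonnegative symmetric bilinear form associated with the braces in \eqref{eq:hardy}. Integration by parts gives
\[
\langle\vartheta,e^{-r}\rangle=\int_0^X\Big(\frac d{dr}\big((\cosh r-1)e^{-r}\big)+(2\cosh r-1)e^{-r}\Big)\vartheta\,dr=\int_0^X\vartheta\,dr.
\]
In particular $\langle e^{-r},e^{-r}\rangle=1-e^{-X}$. So \eqref{eq:hardy} is the Cauchy--Schwarz inequality for this form.

For \eqref{eq:elem}, write $\lambda=x+(1-x)r$ with $0<r<1$. Then $\lambda\ge2\sqrt{x(1-x)r}\ge4x(1-x)\sqrt r$, and hence
\[
\frac{2x(1-\lambda)(\lambda-x)^2}{\lambda(1-x)^2}=\frac{2x(1-x)r^2(1-r)}\lambda\le\frac{r^{3/2}(1-r)}2\le\frac15\Big(\frac35\Big)^{3/2}<\frac19.
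\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:decay}}

Comparison in \eqref{eq:v} gives $v\ge1/Y$. It follows that $Y$ is a supersolution of the equation for $\tilde p$, so $\tilde p\le Y$. Since $y=(K^{-1}+Q)v$ and $P=\tilde p/(K^{-1}+Q)$, Lemma \ref{lem:first} gives the bound on $G'$.

Because $u_0\in H^1$ and $L$ is self-adjoint, $v_t$ and $Lv$ belong to $L^2(\Omega\times(0,T))$, and $\mathcal D$ is absolutely continuous. With $W=\|v-\bar v\|_2^2$ we compute
\begin{align*}
\mathcal D'&=-2\|Lv\|_2^2-4q\int_\Omega v\,\Gamma(v)\le-\frac{4Y'}Y\mathcal D,\\
W'&=-2\mathcal D-2q\int_\Omega(v+\bar v)(v-\bar v)^2\le-2\mathcal D-\frac{4Y'}YW.
\end{align*}
Thus $Y^4\mathcal D$ is nonincreasing, and $(Y^4W)'\le-2Y^4\mathcal D$. Integrating, with $Y(0)^4W(0)=m^{-4}W_0$, completes the proof. \qed

\end{document}
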